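# The price of an uncertain delay in exponentially convergent unicycle source seeking: lower bounds and delay-tolerant designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order Lie bracket laws converge exponentially to a flat minimum of even degree $m\ge4$. They use speeds of order $r^{-(m-1)}$ for an oscillation radius $r$. This paper asks whether that trade-off survives a constant measurement delay known only to lie in an interval. We consider memoryless control-affine laws with fixed analytic generating functions, and separable power objectives with unknown minimum value. The exponential rate is fixed, uniformly in the starting time and the initial sensor reading. If the inputs have a bounded number of tones, any delay interval of positive length forces speeds of order at least $r^{-(2m-3)}$. For a quartic, this is $r^{-5}$ in place of $r^{-3}$. If the interval contains zero, the same exponent is a lower bound for arbitrary measurable inputs. We also give three designs for a slowly turning unicycle, whose dither periods are arbitrarily short compared with the delay uncertainty. For intervals that exclude zero, a two-tone law attains the exponent $2m-3$, and a gated law attains the optimal exponent $m-1$. For intervals that contain zero, a four-tone law attains $2m+5$, and the exact exponent is left open.

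**Keywords:** Source Seeking, Extremum Seeking, Unicycle, Measurement Delay, Lower Bounds, Higher-Order Lie Brackets.

## 1. Introduction

Extremum seeking control (ESC) optimizes a measured signal by perturbing a system and correlating the response with the perturbation. Laws based on first-order Lie brackets (Dürr et al. (2013); Grushkovskaya et al. (2018)) approximate a gradient flow, which is slow when the Hessian vanishes at the minimum. Brackets of order $m-1$ restore an exponential rate at minima of degree $m$ (Grushkovskaya and Eisa (2025, 2026)). Palanikumar et al. (2025) applied this idea to a unicycle and a quartic objective. Their simulations suggest tolerance of delays of up to 200 dither periods, and their experiments identify the speed of the robot as a main limitation.

Delays in ESC have been studied mostly through sufficient conditions. Known delays can be compensated by prediction (Oliveira et al. (2017)). A small uncertain part is allowed by Mazenc et al. (2024) and Jbara et al. (2025). For non-quadratic maps, Li et al. (2026) admit an uncertainty equal to a fraction of the dither period. Jbara et al. (2026) handle large unknown time-varying delays for quadratic maps, by choosing tuning parameters that are small in terms of the delay bound. Dimitrieski et al. (2024) use a deliberate delay in a stochastic scheme. To our knowledge, no earlier work bounds from below the speed that delay uncertainty requires at a flat minimum.

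**Motivation and Contribution.** The law of Palanikumar et al. (2025) has speed of order $\varepsilon^{-3/4}$ and oscillation radius of order $\varepsilon^{1/4}$. We ask what relation between speed $V$ and accuracy $r$ is possible, at a fixed exponential rate, when the delay is an unknown constant in $[\tau_0,\tau_1]$. For the memoryless laws and the objectives of Section 2, we obtain the following values of the best exponent $\gamma$ in $V\approx r^{-\gamma}$.

| Inputs | $0<\tau_0<\tau_1$ | $0=\tau_0<\tau_1$ |
|---|---|---|
| Bounded number of tones | exactly $2m-3$ | between $2m-3$ and $2m+5$ |
| Arbitrary | exactly $m-1$ | between $2m-3$ and $2m+5$ |

The lower bounds assume neither an averaged system nor a particular scaling, so they cover every bracket order. They come from an echo: the motion caused by the feedback returns through the delay and is demodulated again. Keeping this echo bounded limits the feedback gain at each frequency. We also show that the original law loses boundedness as $\varepsilon\to0$ under any delay uncertainty.

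## 2. Brief Background

Let $z=(z_1,z_2)\in\mathbb R^2$ be the position, and let $m\ge4$ be even.

**Assumption 1.** The objective is
$$J(z)=J^*+P(z-z_d),\qquad P(z)=C_1z_1^m+C_2z_2^m,$$
where $z_d\in\mathbb R^2$, $J^*\in[0,1]$ and $C_1,C_2\in[1,2]$ are unknown. The delay is an unknown constant $\tau\in[\tau_0,\tau_1]$, where $0\le\tau_0<\tau_1$.

We consider the laws
$$\dot z=\sum_{i=0}^n u_i(t)\,g_i(y(t)),\qquad y(t)=\begin{cases}y_0,&t_0\le t<t_0+\tau,\\ J(z(t-\tau)),&t\ge t_0+\tau.\end{cases}\tag{1}$$
Here $g_0=1,g_1,\dots,g_n$ are fixed, linearly independent, real-analytic functions on $\mathbb R$. The inputs $u_i:\mathbb R\to\mathbb R^2$ are bounded and measurable. The *speed* of the law is $V=\max_i\sup_t|u_i(t)|$. By linear independence, $V$ is comparable to the largest velocity commanded for $y\in[0,3]$.

A unicycle with constant angular velocity is the case where each $u_i$ is parallel to
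$$e(t)=(\cos\Omega t,\sin\Omega t)^\top .$$
The filter-free law of Palanikumar et al. (2025) has $g_1(y)=y$. Bounded-update laws built from $\cos y$ and $\sin y$ are also covered.

**Definition 1.** The law (1) has *accuracy $r$ with constants $M,\lambda>0$* if
$$|z(t)-z_d|\le Me^{-\lambda(t-t_0)}|z(t_0)-z_d|+r\qquad(t\ge t_0)\tag{2}$$
for all $J,\tau$ in Assumption 1, all $t_0\in\mathbb R$, all $y_0\in[0,3]$ and all $|z(t_0)-z_d|\le1$.

**Remark 1.** The value $y_0=J(z(t_0))$ describes a robot that was at rest before $t_0$. Other values describe a signal that has just changed. Our lower bounds use the freedom in both $y_0$ and $t_0$. By translation, we set $z_d=0$ from now on.

We use two classical inequalities.

- **F1** (Turán's lemma; see Nazarov (1993)). Let $f(h)=\sum_{k=1}^Ka_ke^{\mathrm i\sigma_kh}$ with real $\sigma_k$, and let $I'\subset I$ be intervals. Then $\sup_I|f|\le(A_0|I|/|I'|)^{K-1}\sup_{I'}|f|$, where $A_0$ is an absolute constant.
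- **F2** (Young (1936)). Let $[f]_p$ be the $p$-variation, that is, the supremum of $(\sum_k|f(t_{k+1})-f(t_k)|^p)^{1/p}$ over partitions. For $1<p<2$ and continuous $f,H$ of finite $p$-variation, $[\int f\,dH]_p\le C_p(\sup|f|+[f]_p)[H]_p$.

## 3. Main Results: Lower Bounds, Proposed Designs and Stability Analysis

### 3.1 Lower Bounds

**Theorem 1.** *Let Assumption 1 hold. Fix $m$, the $g_i$, $\tau_0,\tau_1,M,\lambda$, an integer $K$ and $\eta>0$. There exist $c,r_0>0$ such that every law (1) with accuracy $r\le r_0$ and constants $M,\lambda$ has the following properties.*

*i) $V\ge c\,r^{-(m-1)}$.*

*ii) $V\ge c\,r^{-(2m-3)}$, provided that each of $u_1,\dots,u_n$ satisfies one of these conditions:*

- *it is a sum of at most $K$ terms $ae^{\mathrm i\sigma t}$, with $a\in\mathbb C^2$ and $\sigma\in\mathbb R$;*
- *$u_i(t+\varepsilon)=Qu_i(t)$ for all $t$, for some rotation $Q$ and some $0<\varepsilon\le(\tau_1-\tau_0)/2$.*

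*iii) If $\tau_0=0$, then $V\ge c\,r^{-(2m-3)+\eta}$, with no condition on the inputs.*

The second condition in ii) covers unicycle laws with any periodic waveform of short period. In this subsection, $C$ and $c$ denote positive constants that depend only on the fixed data. We write $U_j^a(t)=\int_a^tu_j$. We first bound the echo.

**Lemma 1.** *Suppose that (1) has accuracy $r\le1$. Then, for all $j$,*
$$|U_j^a(t)|\le Cr\qquad(0\le t-a\le\tau_1).\tag{3}$$
*If also $V\le r^{-2m}$, then for $i\ge1$, all $j$, $\tau\in[\tau_0,\tau_1]$ and $0\le b-a\le\tau$,*
$$\Big|\int_a^bu_i(t+\tau)\,U_j^a(t)^\top dt\Big|\le C.\tag{4}$$

**Proof.** Start from $z_0$ at time $a$. On $[a,a+\tau]$ we have
$$z=z_0+\zeta,\qquad\zeta=\sum_jg_j(y_0)U_j^a.$$
Taking $z_0=0$ and $\tau=\tau_1$ in (2) gives $|\zeta|\le r$. By analyticity, the $g_j$ are independent on $[0,3]$. Hence each $U_j^a$ is a fixed linear combination of the paths $\zeta$ for $n+1$ suitable values of $y_0$. This proves (3).

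Now take $J=J^*+\kappa P_0$, where $P_0=z_1^m+z_2^m$. By (2), $|z(b+\tau)-z(a+\tau)|\le2M+2$. The contribution of $u_0$ to this increment is bounded by (3), so
$$\Big|\sum_{i\ge1}\int_a^bu_i(t+\tau)\,g_i\big(J(z_0+\zeta(t))\big)\,dt\Big|\le C.$$
Expand in $\zeta$ up to degree $2m-1$. The remainder is at most $CVr^{2m}\le C$. Therefore
$$\Phi(J^*,\kappa,z_0)=\sum_{i\ge1}\sum_{|\alpha|<2m}X_{i\alpha}\,\partial^\alpha\big[g_i(J^*+\kappa P_0)\big](z_0),\qquad X_{i\alpha}=\frac1{\alpha!}\int_a^bu_i(t+\tau)\zeta(t)^\alpha dt,$$
is bounded by $C$ on $[0,1]\times[1,2]\times\{|z_0|\le1\}$.

The $X_{i\alpha}$ do not depend on $(J^*,\kappa,z_0)$. Thus $\Phi$ lies in a fixed finite-dimensional space of analytic functions on $\mathbb R^4$. The supremum over the above set is a norm on this space, so every fixed linear functional of $\Phi$ is bounded. This applies to
$$\partial_\kappa\partial_{z_k}^{m-1}\Phi(J^*,0,0)=m!\sum_{i\ge1}g_i'(J^*)\int_a^bu_i(t+\tau)\zeta_k(t)\,dt,\qquad k=1,2.$$
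The functions $g_1',\dots,g_n'$ are independent, so varying $J^*$ bounds each integral. Varying $y_0$ then gives (4). ∎

**Proof of Theorem 1.** We may assume $g_i(0)=0$ for $i\ge1$, by absorbing constants into $u_0$. This changes $V$ by at most a bounded factor. We may also assume $V\le r^{-2m}$, since otherwise there is nothing to prove.

*Step 1: the displacement that the feedback must produce.* Take $J=P_0$ and $t_0=y_0=0$. Fix $T\ge\tau_1$ with $Me^{-\lambda T}\le1/4$. One of the two paths $q=\pm(4r,0)^\top+U_0^0$ satisfies $|q(T)|\ge4r$. Fix this path, which does not depend on $\tau$.

Start (1) at $q(0)$ and put $\xi=z-q$. By (2), $|z(T)|\le2r$, so
$$|\xi(T)|\ge2r\quad\text{for every }\tau\in[\tau_0,\tau_1].\tag{5}$$
Let $G_i=g_i\circ P_0$. Then $\xi=0$ on $[0,\tau]$, and
$$\xi(t+\tau)=\sum_{i\ge1}\int_0^tu_i(s+\tau)\,G_i(z(s))\,ds.\tag{6}$$
By (2) and (3), $|z|,|q|\le Cr$ on $[0,T]$. On this ball, $|\partial^\alpha G_i|\le Cr^{m-|\alpha|}$ for $|\alpha|\le2m+2$. Hence $2r\le CVr^m$, which proves i).

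Put $\omega=V/r$. By i), both $V$ and $\omega$ are large when $r$ is small.

*Step 2: two identities.* Fix $i\ge1$ and an interval $[a,b]$ of length at most $\tau_1$. Set $w=u_i1_{[a,b]}$ and $W(t)=\int_{-\infty}^tw$. For $0\le h\le b-a$, let
$$R(h)=\int w(t+h)\cdot W(t)\,dt=\int_a^{b-h}u_i(t+h)\cdot U_i^a(t)\,dt,$$
and let $R(h)=0$ for larger $h$. Then $R(0)=|W(b)|^2/2\le C$, and $-R'(h)=\int w(t+h)\cdot w(t)\,dt$ is the autocorrelation of $w$. It follows that
$$\|W(\cdot+h)-W\|_2^2=2\int_0^h\big(R(0)-R(s)\big)\,ds,\tag{7}$$
$$|\hat w(\sigma)|^2=2R(0)-2\sigma\int_0^\infty R(h)\sin(\sigma h)\,dh,\tag{8}$$
where $\hat w(\sigma)=\int w(t)e^{-\mathrm i\sigma t}dt$.

*Step 3: proof of ii).* Let $\tau_*=(\tau_0+\tau_1)/2$ and $b-a\le\tau_*$. For fixed $b'\in[a,b]$, consider
$$h\mapsto\int_a^{b'}u_i(t+h)U_i^a(t)^\top dt.$$
By (4), this function is bounded by $C$ on $[\tau_*,\tau_1]$. The bound extends to $[0,\tau_1]$. Under the first condition this follows from F1. Under the second, the norm of the function is $\varepsilon$-periodic. Taking $b'=b-h$ gives $|R(h)|\le C$, and (7) yields
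$$\|W(\cdot+h)-W\|_2\le C\sqrt h.$$

Now fix $\tau=\tau_1$ and let $[a,b]\subset[\tau,T]$. Put $f(t)=G_i(z(t-\tau))$ on $[a,b]$, and extend $f$ continuously by constants. Then $|f|\le Cr^m$ and $|\dot f|\le Cr^m\omega$. Let $W_h=h^{-1}\int_0^hW(\cdot+s)\,ds$ with $h=1/\omega$. Both $\dot W_h$ and $W-W_h$ are supported in $[a-h,b]$, and their $L^2$ norms are at most $Ch^{-1/2}$ and $Ch^{1/2}$, respectively. Thus
$$\Big|\int fw\Big|=\Big|\int f\dot W_h-\int\dot f\,(W-W_h)\Big|\le Cr^m\sqrt\omega.$$
A bounded number of such intervals partition $[\tau,T]$. So (5) and (6) give $2r\le Cr^m\sqrt{V/r}$, which is ii).

*Step 4: a spectral bound when $\tau_0=0$.* Now (4) holds at every lag $h\le\tau_1$. Cut $[a,b-h]$ into at most $\tau_1/h$ pieces of length at most $h$. On a piece starting at $a'$, write $U_i^a=U_i^a(a')+U_i^{a'}$. By (3) and (4), each piece contributes at most $C$ to $R(h)$. Together with the trivial bound, this gives $|R(h)|\le C\min(V,1/h)$.

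Put $\Lambda=\log V$. From (8) and $|\hat w|\le CV$ we get
$$|\hat w(\sigma)|^2\le C\Lambda\min(1+|\sigma|,V^2).\tag{9}$$
By adding a bounded number of intervals, (9) also holds for $w=u_i1_{[0,2T]}$. We use this $w$ below.

*Step 5: averaging over the delay.* For $i\ge1$ and $|\alpha|\le2m+1$, define on $[0,T]$
$$f=\frac{\partial^\alpha G_i(q)}{\alpha!},\qquad F=r^{m-|\alpha|},\qquad H(t)=H^{i\alpha}(t)=\int_0^tu_i(s+\tau)f(s)\,ds.$$
The function $f$ does not depend on $\tau$, and $|f|\le CF$, $|\dot f|\le CF\omega$. Write $H(I)$ for the increment of $H$ over an interval $I$. We claim that
$$\int_0^{\tau_1}|H(I)|^2d\tau\le C\Lambda^2F^2\omega|I|.\tag{10}$$

If $|I|\le1/\omega$, this follows from $|H(I)|\le CVF|I|$. Otherwise put $\varphi=f1_I$. The quantity $\|\varphi(\cdot+h)-\varphi\|_2^2$ is at most $CF^2(h+h^2\omega^2|I|)$, and also at most $CF^2|I|$. Hence it is at most $CF^2\omega|I|h$ for every $h>0$. Plancherel's theorem with $h=2^{-k}$ gives
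$$\int_{2^k\le|\sigma|\le2^{k+1}}|\hat\varphi|^2\le CF^2\omega|I|\,2^{-k}\qquad(k\ge0).$$
Also $\int_{|\sigma|\le1}|\hat\varphi|^2\le CF^2|I|$. By Plancherel again, the left side of (10) is at most $C\int|\hat w|^2|\hat\varphi|^2$. Since $\sum_k\min(1,V^22^{-k})\le C\Lambda$, the claim follows from (9).

Fix $1<p<2$, and allow the constants to depend on $p$. Let $\mathcal D_k$ be the partition of $[0,T]$ into $2^k$ equal intervals. Up to a null set, every interval is a disjoint union of dyadic intervals, with at most two from each $\mathcal D_k$. Minkowski's inequality therefore gives
$$[H]_p\le2\sum_{k\ge0}\Big(\sum_{I\in\mathcal D_k}|H(I)|^p\Big)^{1/p}.$$
For $2^k\le V^2$, Hölder's inequality and (10) bound the $\tau$-average of the $k$th term by $C2^{k(1/p-1/2)}\Lambda F\sqrt\omega$. For $2^k>V^2$, the term is at most $CVF2^{-k(1-1/p)}$. So the $\tau$-average of $[H]_p$ is at most $C\Lambda V^{2/p-1}F\sqrt\omega$.

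There are boundedly many pairs $(i,\alpha)$. Hence some $\tau\in(0,\tau_1]$ satisfies, for all of them,
$$[H^{i\alpha}]_p\le C\delta\,r^{1-|\alpha|},\qquad\delta=\Lambda\,V^{2/p-1/2}\,r^{m-3/2}.\tag{11}$$

*Step 6: proof of iii).* Fix this $\tau$. Suppose that $[\xi]_p\le r$ on $[0,t]$, where $t\le T$. Since $\xi(0)=0$, we have $\sup|\xi^\alpha|+[\xi^\alpha]_p\le Cr^{|\alpha|}$ there. Expanding $G_i(q+\xi)$ in (6) gives
$$\xi(t'+\tau)=\sum_{i,\alpha}\int_0^{t'}\xi^\alpha\,dH^{i\alpha}+\int_0^{t'}O(Vr^{2m+2})\,ds\qquad(t'\le t).$$
By F2 and (11), $[\xi]_p\le C(\delta+r)r$ on $[0,t+\tau]$, with $C$ independent of $t$ and $\tau$.

If $C(\delta+r)\le1$, induction from $[0,\tau]$ gives $|\xi(T)|\le r$, which contradicts (5). So $\delta\ge c$ for small $r$. Choosing $p$ close enough to $2$ in terms of $\eta$ proves iii). ∎

### 3.2 Proposed Designs

Our three designs keep the structure of the original law:
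$$\dot z=\mathrm v\,e(t),\qquad\mathrm v=r\,\dot d(t)+\beta(t)\,y.\tag{12}$$
Below, $k$ is a small gain and $N$ is a large constant. Neither depends on $r$.

- **D1 (detuned).** With $\nu=\pi/(4\tau_1)$ and $\omega=Nr^{2-2m}$, take
$$d=\cos\omega t,\qquad\beta=2^{m-1}k\,r^{1-m}\cos\big((m-1)\omega t+\nu t\big).$$
- **D2 (gated).** Use D1 with $\omega=r^{-m}$, and multiply $\beta$ by the indicator $\chi$ of the gates $[2j\tau_1,\,2j\tau_1+\tau_0]$, $j\in\mathbb Z$.
- **D3 (phase-conjugate).** With $\nu=Nr^{-4}$ and $\omega=N\nu^2r^{2-2m}$, take
$$d=\cos\omega t+\cos\big((3m-4)\omega t+2\nu t\big),$$
$$\beta=2^mr^{1-m}\Big(\nu\cos(m\omega t-\nu t)+\frac{k\cos2m\omega t}{(m-1)(m-2)(m-3)}\Big).$$

In D1, the unknown phase only shifts a slowly oscillating gain, and the delay turns that oscillation into damping. Periodic gains are a classical source of robustness (Khargonekar et al. (1985)). In D2, the feedback is switched off before its echo returns, as in act-and-wait control (Insperger (2006)). In D3, the first tone of $\beta$ makes the vehicle oscillate with a phase that records the delay. This phase cancels on the second pass through the sensor, much as in retrodirective antennas (Pon (1964)).

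### 3.3 Stability Analysis

**Theorem 2.** *Let Assumption 1 hold, with $\tau_0>0$ for D1 and D2. For each design there exist $\Omega,k,N,M,\lambda,C>0$, depending only on $m,\tau_0,\tau_1$, such that for all small $r$ the unicycle (12) has accuracy $Cr$ with constants $M,\lambda$. Its speed is at most*

*i) $Cr^{-(2m-3)}$ for D1;*

*ii) $Cr^{-(m-1)}$ for D2;*

*iii) $Cr^{-(2m+5)}$ for D3.*

We write $f_\tau(t)=f(t-\tau)$, and $\langle f\rangle$ for the mean of a periodic function. The next lemma is a form of the usual averaging argument that is uniform in the delay.

**Lemma 2.** *Let $0\le\tau\le T/3$. Let $L$ be a $T$-periodic matrix with $|L|\le C_0$, and let $\mathcal L$ be a primitive of $L$. Suppose that*

*(a) $\langle L\rangle=-S$, or (b) $\langle L\rangle=0$ and $\langle L\mathcal L_\tau\rangle=-S$,*

*where $x^\top Sx\ge c_0|x|^2$ for all $x$, with $c_0>0$. Then there exist $k\in(0,1)$ and $M,\lambda>0$, depending only on $T,C_0,c_0$, with the following property.*

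*Let $\tilde L=L1_{[t_*,\infty)}$, where $t_0\le t_*\le t_0+2\tau$. Let $z$ be continuous on $(-\infty,t_1]$ and constant before $t_0$. Suppose that*
$$\Big|z(b)-z(a)-k\int_a^b\tilde Lz_\tau\,dt\Big|\le k^3\max_{[a-\tau,b]}|z|+\Delta\tag{13}$$
*whenever $t_0\le a\le b\le\min(a+2T,t_1)$. Then $|z(t)|\le Me^{-\lambda(t-t_0)}|z(t_0)|+M\Delta$ on $[t_0,t_1]$.*

**Proof.** Let $X(t)=\max_{[t-T,t]}|z|$. Apply (13) between $t$ and $s$, take the maximum over $s$, and absorb it on the left. For small $k$ this gives
$$|z(s)-z(t)|\le CkX(t)+2\Delta\qquad(t-2\tau\le s\le t+T).\tag{14}$$
Let $t\ge t_0+T$. In case (a), insert (14) into (13) on $[t,t+T]$. In case (b), first use
$$\int_t^{t+T}Lz_\tau\,ds=\int_t^{t+T}L(s)\big(z(s-\tau)-z(t)\big)\,ds.$$
By (13) and (14), the last difference equals $k(\mathcal L(s-\tau)-\mathcal L(t))z(t)+O(k^2X(t)+\Delta)$. With $j=1$ in case (a) and $j=2$ in case (b), we obtain
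$$|z(t+T)-(I-k^jTS)z(t)|\le C'\big(k^{j+1}X(t)+\Delta\big).$$
For small $k$ we have $|I-k^jTS|\le1-ck^j$. By (14), $X(t+T)\le|z(t)|+CkX(t)+2\Delta$. Hence $Y=|z|+4C'k^{j+1}X$ satisfies
$$Y(t+T)\le(1-ck^j/2)\,Y(t)+C\Delta$$
when $k$ is small enough. Fix such a $k$ and iterate. Inequality (14) covers the first period and the intermediate times. ∎

**Proof of Theorem 2.** The speed bounds follow from $V\le Cr\omega+\sup|\beta|$. We identify a matrix $L$ for each design, and then verify (13).

*Step 1: the averaged systems.* Let $A(t)=e(t)\nabla P(e_\tau(t))^\top$. Take $T=8\tau_1\ell$ and $\Omega=2\pi/T$, where $\ell>2m$ is a large integer. By reflection symmetry, the matrices
$$S_j=\langle P(e)^j\,e\,\nabla P(e)^\top\rangle,\qquad j=1,2,$$
are diagonal. Their diagonal entries are positive, uniformly in $C_1,C_2\in[1,2]$.

For D3, put $L=-P(e_{2\tau})^2A$. Then $\langle L\rangle=-S_2+O(\Omega)$, so (a) holds for large $\ell$.

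For D1 and D2, put $L=\gamma A$, where
$$\gamma=\chi\cos(\nu t+\theta),\qquad\theta=(m-1)\omega\tau,$$
and $\chi\equiv1$ for D1. The function $\gamma$ has period $T/\ell$ and mean zero. The matrix $A$ is a trigonometric polynomial in $\Omega t$ of degree at most $m$. Hence $\langle L\rangle=0$.

Let $\Gamma$ be the zero-mean primitive of $\gamma$. Two integrations by parts show that $L$ has a primitive $\mathcal L=\Gamma A+O(\Omega)$. Using $\ell>2m$ and Euler's identity $\nabla P(e)\cdot e=mP(e)$, we get
$$\langle L\mathcal L_\tau\rangle=\langle\gamma\Gamma_\tau\rangle\langle AA_\tau\rangle+O(\Omega)=m\langle\gamma\Gamma_\tau\rangle S_1+O(\Omega).$$
For D1,
$$\langle\gamma\Gamma_\tau\rangle=-\frac{\sin\nu\tau}{2\nu}\le-\frac{\sin\nu\tau_0}{2\nu}.$$
For D2, the integrals of $\gamma$ over the four gates of one period are
$$I_j=\frac2\nu\sin\frac{\nu\tau_0}2\,\cos\Big(\frac{j\pi}2+\theta+\frac{\nu\tau_0}2\Big),\qquad j=0,1,2,3.$$
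They sum to zero. When $t$ lies in a gate, $t-\tau$ lies in the preceding gap, where $\Gamma$ is constant. Therefore
$$8\tau_1\langle\gamma\Gamma_\tau\rangle=\sum_{i<j}I_iI_j=-\frac12\sum_jI_j^2=-\frac4{\nu^2}\sin^2\frac{\nu\tau_0}2.$$
So (b) holds for both designs when $\ell$ is large, uniformly in $\theta,\tau,C_1,C_2$.

Fix $\ell$, and take $k,M,\lambda$ from Lemma 2. We work up to the first time at which $|z|=M+1$. From here on, implied constants are independent of $N\ge1$, $r$, $J$, $\tau$ and the initial data. In the estimates, $z$ is extended by $z(t_0)$ to earlier times, and $Z=\max_{[a-\tau,b]}|z|$.

*Step 2: the fast terms.* Let $\zeta=z-r\,d\,e$ and $B=\sup|\beta|$. Then $\dot\zeta=\beta ye+O(r)$, so $|\dot\zeta|\le CB$. Define
$$D_j(x)=\frac1{j!}(e_\tau\cdot\nabla)^jJ(x).$$
We have $D_m=P(e_\tau)$ and $D_{m-1}(x)e=Ax$. For $j\le m-2$, $|\nabla D_j(x)|\le C|x|$ on bounded sets. For $t\ge t_0+\tau$,
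$$\dot\zeta=\sum_{j=0}^mr^j\beta\,d_\tau^{\,j}\,D_j(\zeta_\tau)\,e+O(r).\tag{15}$$

Expand each $\beta d_\tau^{\,j}$ into sinusoids, working gate by gate for D2. Call a term *fast* if its frequency is at least $\omega/2$. A fast sinusoid has a primitive of size $O(B/\omega)$. By the product rule, the sum of the fast terms in (15) equals
$$\dot h+O\Big(\frac B\omega+\frac{B^2}\omega\big(|\zeta_\tau|+r\big)\Big),\qquad|h|\le\frac{CB}\omega.\tag{16}$$
On $[t_0,t_0+\tau)$, the whole of $\beta y_0e$ is fast and equals $\dot h+O(B/\omega)$, with the same bound on $h$.

For D1 and D3, $B/\omega=O(r^3)$ and $B^2/\omega=O(1/N)$. For D2, $B/\omega=O(r)$. In that case the term $B^2/\omega$ is absent from (16), because $\dot\zeta_\tau=O(r)$ on every gate.

*Step 3: designs D1 and D2.* Among $d^0,\dots,d^m$, only $d^{m-1}$ contains the frequency $(m-1)\omega$, with coefficient $2^{2-m}$. So the only term of (15) that is not fast is $k\gamma A\zeta_\tau$. Since $z-\zeta=O(r)$, integration gives
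$$z(b)-z(a)=k\int_a^b\tilde Lz_\tau\,dt+O(Z/N+r)\tag{17}$$
for $b-a\le2T$, with $t_*=t_0+\tau$.

*Step 4: design D3.* The frequencies of $d^j$ are
$$\big(i_1+(3m-4)i_2\big)\omega+2i_2\nu,$$
where $|i_1|+|i_2|$ is at most $j$ and has the parity of $j$. Up to an overall sign, a term that is not fast needs $i_1+(3m-4)i_2\in\{m,2m\}$. Since $j\le m$ and $m\ge4$, there are two possibilities:

- $(i_1,i_2)=(m,0)$, with $j=m$;
- $(i_1,i_2)=(4-m,1)$, with $j=m-3$ or $j=m-1$.

The corresponding cosines have coefficient $2^{1-m}$ in $d^m$ and $(m-3)2^{4-m}$ in $d^{m-3}$.

The first possibility contributes $r\nu\cos(\nu t-m\omega\tau)P(e_\tau)e=\dot E+O(r)$, where
$$E=r\sin(\nu t-m\omega\tau)\,P(e_\tau)\,e.$$
Set $E=0$ before $t_0+\tau$, and put
$$\xi=\zeta-h-E,\qquad\psi=\nu t-(m\omega+\nu)\tau.$$
Then $z-\xi=O(r)$, and $\dot\xi=O(r)$ before $t_0+\tau$. After that time,
$$\dot\xi=k\cos2\psi\,\Big(\frac{8\,r^{-2}D_{m-3}(\zeta_\tau)}{(m-1)(m-2)}+c_mD_{m-1}(\zeta_\tau)\Big)e+O\big(|\zeta_\tau|/N+r\big),\tag{18}$$
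where $c_m$ depends only on $m$. In particular, $|\dot\xi|\le Cr^{-2}$.

For $t\ge t_0+2\tau$ we have $\zeta_\tau=\xi_\tau+\mu e_\tau+O(r^3)$, where $\mu=rP(e_{2\tau})\sin\psi$. The phase $\psi$ here is the same as in (18), whatever the delay. Taylor's formula gives $D_{m-1}(\zeta_\tau)=D_{m-1}(\xi_\tau)+O(r)$ and
$$D_{m-3}(\zeta_\tau)=D_{m-3}(\xi_\tau)+(m-2)\mu D_{m-2}(\xi_\tau)+\tfrac{(m-1)(m-2)}2\mu^2D_{m-1}(\xi_\tau)+O(r^3).$$
The means of $\cos2\psi$, $\cos2\psi\sin\psi$ and $\cos2\psi\sin^2\psi$ are $0$, $0$ and $-1/4$. So the part of (18) that does not oscillate in $\psi$ is
$$-kP(e_{2\tau})^2A\xi_\tau=kL\xi_\tau.$$

Apart from the stated errors, every other term is the product of three factors:

- a sinusoid of frequency at least $\nu$;
- a bounded function of $t$ with bounded derivative;
- one of $r^{-2}D_{m-3}(\xi_\tau)$, $r^{-1}D_{m-2}(\xi_\tau)$ and $D_{m-1}(\xi_\tau)$.

Integration by parts bounds its integral by
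$$C\nu^{-1}\big(r^{-2}+r^{-4}(Z+r)\big)=O(Z/N+r).$$
On $[t_0+\tau,t_0+2\tau)$ the same argument applies with $\mu=0$. Splitting $[a,b]$ at $t_0+\tau$ and $t_0+2\tau$, we obtain (17) with $t_*=t_0+2\tau$. The case $\tau=0$ is included.

*Step 5: conclusion.* For large $N$, (17) implies (13) with $\Delta=Cr$. Lemma 2 gives
$$|z(t)|\le Me^{-\lambda(t-t_0)}|z(t_0)|+MCr.$$
For small $r$ the right side is less than $M+1$. So the solution never reaches that radius, and the estimate holds for all $t\ge t_0$. ∎

### 3.4 Tuning and Bandwidth

The proof fixes the order of tuning. First choose a small $\Omega$, then a small $k$, then a large $N$, and finally $r$. The rate $\lambda$ may be small, but it does not deteriorate as $r\to0$.

**Remark 2.** Theorem 1 also limits bandwidth. Suppose that every $u_i$, including $u_0$, has at most $K$ tones, with frequencies at most $\bar\omega\ge1$. The function
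$$\tau_1^{-1}\int_0^{\tau_1}U_i^{t-s}(t)\,ds$$
has no other frequencies. By (3) it is $O(r)$, and its derivative is $u_i(t)+O(r)$. Bernstein's inequality $\sup|\dot f|\le\bar\omega\sup|f|$ then gives $V\le Cr\bar\omega$. Hence
$$r\ge c\,\bar\omega^{-1/(2m-2)},$$
and D1 attains this order when $\tau_0>0$. For a quartic and shortest period $\varepsilon$, the best accuracy is then of order $\varepsilon^{1/6}$, compared with the nominal $\varepsilon^{1/4}$.

**Remark 3.** The lower bounds do not cover controllers with internal states, such as a high-pass filter. Some restriction on memory is necessary in Theorem 1 iii). A controller that deliberately delays its readings makes $\tau_0$ positive, and can then use D2.

## 4. Response of the Original Design to Delay

With $\omega=2\pi/\varepsilon$ and gains $a,c>0$, the filter-free law of Palanikumar et al. (2025) is
$$\mathrm v=2\omega^{3/4}\big(3c\,y\sin3\omega t+a\cos\omega t\big).$$
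Its echo can be computed explicitly for a robot that starts at rest.

**Proposition 1.** *Fix $a,c>0$, $\Omega\ne0$, a smooth $J$ and $z(0)=z_0$, and let $y_0=J(z_0)$. As $\omega\to\infty$, uniformly for $0\le\tau\le\tau_1$,*
$$z(2\tau)=z_0-6c^2\sqrt\omega\,\sin(3\omega\tau)\,J(z_0)\Big(\int_0^\tau e(t+\tau)e(t)^\top dt\Big)\nabla J(z_0)+O(\omega^{1/4}).$$

**Proof.** On $[0,\tau]$, integration by parts gives
$$z(t)-z_0=2\omega^{-1/4}\big[(a\sin\omega t-cy_0\cos3\omega t)\,e(t)+cy_0e(0)\big]+O(\omega^{-5/4}).$$
On the next interval,
$$z(2\tau)-z(\tau)=6c\,\omega^{3/4}\int_0^\tau\sin\big(3\omega(t+\tau)\big)J(z(t))\,e(t+\tau)\,dt+O(\omega^{-1/4}).$$
Insert $J(z(t))=y_0+\nabla J(z_0)\cdot(z(t)-z_0)+O(\omega^{-1/2})$. The remainder contributes $O(\omega^{1/4})$. The product $\sin(3\omega(t+\tau))\cos3\omega t$ has mean $\frac12\sin3\omega\tau$, which gives the stated term. All other terms oscillate and contribute $O(\omega^{-1/4})$. ∎

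For $\tau>0$, the matrix in parentheses is a rotation times a positive definite matrix. Suppose that $J(z_0)\nabla J(z_0)\ne0$. Then every fixed delay interval of positive length contains, for small $\varepsilon$, a delay that displaces the vehicle by order $\varepsilon^{-1/2}$.

The largest delay reported by Palanikumar et al. (2025) is $0.2$ s, with $\varepsilon=0.001$. This is a whole number of periods, so $\sin3\omega\tau=0$. That simulation is consistent with Proposition 1, but it does not establish tolerance of the neighboring delays.

## 5. Conclusion and future work

For the memoryless laws and power objectives considered here, an uncertain delay raises the speed exponent of laws with boundedly many tones from $m-1$ to at least $2m-3$. When the delay is bounded away from zero, detuning attains this bound, and gating recovers $m-1$. When the delay can be arbitrarily small, no choice of inputs gives an exponent below $2m-3$, while phase conjugation attains $2m+5$.

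We have not closed the gap between the last two exponents. The results are asymptotic and noise-free, and the designs have not been simulated or tested on hardware. Time-varying delays and controllers with finitely many filter states remain to be studied.
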